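\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pa}{\pi_{\mathfrak{so}(3)}}

\title{Sharp angular velocity limits for measurement bias estimators of the rigid body system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Observers which estimate the biases of an IMU from pose measurements are usually analysed for bounded angular velocity $\Omega$.
We determine how far this assumption can be weakened for the Riccati based observer of Shanbhag and Chang.
Let $c(t)\geq1$ be nondecreasing, and suppose that the process weight in the Riccati equation does not couple the bias to the other states.
We show that the observer converges along all motions with $\|\Omega(t)\|\leq c(t)$ if and only if $\int_0^\infty t\,c(t)^{-4}dt=\infty$.
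For the same weights, its position and velocity errors tend to zero along every motion, however fast.
For a large constant bound $c$ and scalar weights, its worst case exponential rate is asymptotic to an explicit multiple of $c^{-2}$.
We then consider arbitrary estimators of the accelerometer bias which recover from temporary position and accelerometer errors, and which have finite sensitivity to summable ones.
Such an estimator exists for the envelope $c$ if and only if $\int_0^\infty c(t)^{-2}dt=\infty$.
We construct a single observer, independent of $c$, which attains this limit.
\end{abstract}

\section{Introduction}
Aerial vehicles commonly combine an IMU with a pose sensor, and the biases of the IMU have to be estimated in flight.
Rotation makes this harder.
An accelerometer bias is fixed in the body, so its components orthogonal to a spin axis average out in the ground frame.
At spin rate $c$, a unit bias leaves a trace of size only $c^{-2}$ in the position.
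Convergence proofs usually exclude this difficulty by assuming that the angular velocity is bounded.

The authors in \cite{BSO} study the observability of the translational states and the accelerometer bias.
The authors in \cite{MS} and \cite{CL} design global gyro bias observers in Euclidean space, and the authors in \cite{WT} design hybrid navigation observers.
The authors in \cite{SC} estimate both biases with continuous, globally exponentially convergent observers.
Their first observer is tuned using a bound on the angular velocity.
Their second observer takes its gains from a Riccati equation, and the bound appears only in its proof.
That proof rests on uniform observability, as do the rate estimates in \cite{HS} and recent Riccati designs such as \cite{Ber,ABWT}.
Uniform observability can fail once the angular velocity is unbounded.

Convergence without uniform excitation has been studied for linear regression, with gradient algorithms in \cite{BO}, regressor extension in \cite{ABOP}, and recursive least squares in \cite{BGB}.
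These results do not cover a Riccati observer with a positive process weight, which discards old information.
The closest mathematical precedent is classical: the scalar equation $\ddot b=m(t)^2b$ has a positive solution tending to zero if and only if $\int^\infty t\,m(t)^2dt=\infty$ \cite[Chapter XI]{Har}.
For the rigid body, the bias is a vector seen through an arbitrary rotation and two integrators, and scalar comparison does not apply.

We replace comparison by an energy identity whose constants do not depend on the motion.
For process weights which do not couple the bias to the other states, it gives an exact test for the nondecreasing speed envelopes tolerated by the Riccati observer of \cite{SC}.
For scalar weights, we also find the leading term of its worst case rate.
We then prove a lower bound for all estimators which recover from temporary sensor errors with finite sensitivity, and we construct an observer which attains it.
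For envelopes of order $\sqrt t\,(\log t)^\gamma$, the Riccati observer reaches exactly $\gamma\leq1/4$, while the limit for this class of estimators is $\gamma\leq1/2$.
We are not aware of earlier sharp results of either kind for this system.

\section{Preliminaries}
We use the notation of \cite{SC}.
Norms and inner products of vectors and matrices are Euclidean, $u_\times w=u\times w$, $(u_\times)_\vee=u$, and $\Pa(B)=(B-B^T)/2$.
A \emph{motion} is a solution on $[0,\infty)$ of
\begin{align*}
\dot R=R\Omega_\times,\qquad \dot p=v,\qquad \dot v=g+Ra,
\end{align*}
with $R\in\mathrm{SO}(3)$ and continuous $\Omega$ and $a$.
The measurements are $R$, $p$, $\Omega_m=\Omega+b_\Omega$ and $a_m=a+b_a$, where the biases are constant.
An \emph{envelope} is a nondecreasing function $c:[0,\infty)\to[1,\infty)$.
A motion \emph{obeys} $c$ if $\|\Omega(t)\|\leq c(t)$ for all $t$.

Define
\begin{align*}
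A(t)=\begin{bmatrix}0&I_3&0\\0&0&-R(t)\\0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}I_3&0&0\end{bmatrix}.
\end{align*}
The variable gain observer of \cite{SC} is
\begin{subequations}\label{obs}
\begin{align}
\dot{\bar R}&=R(\Omega_m-\bar b_\Omega)_\times+k_1(R-\bar R),\qquad \dot{\bar b}_\Omega=k_2\Pa(R^T\bar R)_\vee,\label{obs_gyro}\\
(\dot{\bar p},\dot{\bar v},\dot{\bar b}_a)&=\big(\bar v,\ g+R(a_m-\bar b_a),\ 0\big)+PC^TQ(p-\bar p),\\
\dot P&=AP+PA^T-PC^TQCP+V,\label{cre}
\end{align}
\end{subequations}
where $k_1,k_2>0$, and $Q$, $V$ and $P(0)$ are fixed symmetric positive definite matrices.
Since $A$ is bounded, $P(t)$ exists and is positive definite for all $t$, although it need not be bounded.
We write $q=\lambda_{min}(Q)$ and $\sigma=\lambda_{min}(V)$.

Each error is the true value minus its estimate.
With $e=(e_p,e_v,e_a)$, the error system is
\begin{align}\label{err}
\dot E_R=-Re_{\Omega\times}-k_1E_R,\qquad \dot e_\Omega=k_2\Pa(R^TE_R)_\vee,\qquad \dot e=(A-PC^TQC)e.
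\end{align}
The observer \emph{converges} along a motion if all solutions of \eqref{err} tend to zero.

Some of our results use the following assumption, which holds for the tuning used in \cite{SC}.
\begin{assum}\label{as}
The weight $V$ is block diagonal, with a $6\times6$ block for position and velocity and a $3\times3$ block $V_a$ for the bias.
\end{assum}

The letter $K$ denotes positive constants which may change from line to line.
They depend only on $k_1,k_2,Q,V$ and $P(0)$, and never on the motion.
On an interval of unit length, with $L^2$ norm $\|\cdot\|_2$, we use the standard inequalities \cite{AF}
\begin{align}\label{interp}
\|\dot f\|_2^2\leq K\|f\|_2\big(\|f\|_2+\|\ddot f\|_2\big),\qquad \max\|f\|^2\leq\|f\|_2^2+2\|f\|_2\|\dot f\|_2.
\end{align}

\section{Limits of convergence}
We first treat the two parts of observer \eqref{obs}, whose errors evolve independently.
We then ask what a different observer can achieve.

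\subsection{Gyro Bias Observer}
The following lemma uses a Lyapunov function with a cross term, as in \cite{CL}.
We keep track of its dependence on the speed.

\begin{lemma}\label{lem_gyro}
The errors $E_R$ and $e_\Omega$ are bounded along every motion.
They tend to zero if the motion obeys an envelope with $\int_0^\infty c^{-2}dt=\infty$.
For constant $c$, they decay uniformly over the motions obeying $c$, at an exponential rate of at least $(k_1k_2-o(1))c^{-2}$ as $c\to\infty$.
\end{lemma}
\begin{proof}
Define $S=Re_{\Omega\times}$, $U_0=(k_2\|E_R\|^2+\|S\|^2)/2$ and $H=\langle E_R,S\rangle$.
Then $\dot U_0=-k_1k_2\|E_R\|^2$, which proves boundedness.
Whenever $\|\Omega\|\leq c$,
\begin{align*}
\dot H\leq-\|S\|^2+(k_1+c)\|E_R\|\|S\|+k_2\|E_R\|^2\leq-U_0+\tfrac12\big((k_1+c)^2+3k_2\big)\|E_R\|^2.
\end{align*}
Choose $\mu(c)=2k_1k_2/((k_1+c)^2+3k_2)$.
Since $|H|\leq U_0/\sqrt{k_2}$ and $\mu\leq\sqrt{k_2/3}$, the function $U=U_0+\mu H$ is comparable to $U_0$, uniformly in $c$.
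For constant $c$,
\begin{align*}
\dot U\leq-\mu U_0\leq-\frac{\mu}{1+\mu/\sqrt{k_2}}\,U,
\end{align*}
which gives the stated rate.

For a general envelope, use $\mu_j=\mu(c(j+1))$ on $[j,j+1]$.
Over this interval, $U$ is multiplied by at most $\exp(-\mu_j/2)$.
Changing from $\mu_j$ to $\mu_{j+1}$ multiplies $U$ by at most $1+K(\mu_j-\mu_{j+1})$, and the product of these factors is finite.
Since $\sum\mu_j=\infty$, we have $U\to0$.
\end{proof}

\subsection{Variable Gain Observer}
A \emph{path} is a locally absolutely continuous function $y=(y_p,y_v,y_a)$ in $\R^9$ with locally square integrable derivative.
Define its residual, and a bilinear energy density, by
\begin{align*}
r^y=\dot y-Ay=(\dot y_p-y_v,\ \dot y_v+Ry_a,\ \dot y_a),\qquad
\ell(x,y)=(r^x)^TV^{-1}r^y+x_p^TQy_p.
\end{align*}
We write $\ell(y)=\ell(y,y)$ and $r^y=(r_1,r_2,r_3)$.

For a number $c\geq1$, let $\Lambda(c)$ be the largest constant such that
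\begin{align}\label{Lam}
\int_I\ell(y)\,dt\geq\Lambda(c)\max_I\|y\|^2
\end{align}
for all paths, all unit intervals $I$, and all motions with $\|\Omega\|\leq c$ on $I$.
The function $\Lambda$ is finite and nonincreasing.

\begin{lemma}\label{lem_local}
Let $I$ be a unit interval, $\mathcal E=\int_I\ell(y)dt$ and $N=\max_I\|y_a\|+\sqrt{\mathcal E}$.
Along every motion,
\begin{align}\label{pv}
\|y_v\|_2^2\leq K\mathcal E^{1/2}N,\qquad \max_I\big(\|y_p\|^2+\|y_v\|^2\big)\leq K\mathcal E^{1/4}N^{3/2}.
\end{align}
Moreover, $\Lambda(c)\geq(q-o(1))c^{-4}$ as $c\to\infty$, and $\Lambda(c)\geq c^{-4}/K$ for all $c\geq1$.
\end{lemma}
\begin{proof}
We have $\|r^y\|_2+\|y_p\|_2\leq K\sqrt{\mathcal E}$.
Let $f$ be $y_p$ minus the integral of $r_1$ from the left end of $I$.
Then $\dot f=y_v$, $\|f\|_2\leq K\sqrt{\mathcal E}$ and $\|\ddot f\|_2\leq KN$.
The first inequality in \eqref{interp} bounds $\|y_v\|_2$.
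The second, applied to $y_p$ and $y_v$, completes the proof of \eqref{pv}.

To bound $\Lambda$, let $c$ be large and normalise $\max_I\|y\|=1$.
We may assume $\mathcal E\leq qc^{-4}$.
Then
\begin{align*}
\|r^y\|_2+\|y_p\|_2\leq Kc^{-2},\qquad \|y_v\|_2\leq Kc^{-1},\qquad \max_I\big(\|y_p\|^2+\|y_v\|^2\big)\leq Kc^{-1}.
\end{align*}
The vector $y_a$ varies by at most $\|r_3\|_2$ on $I$.
Hence, $z=Ry_a$ satisfies $1-K/c\leq\|z\|\leq1$ and $\|\dot z\|\leq c+\|r_3\|$.

Let $\chi$ vanish at the ends of $I$ and equal $1$ except on two linear ramps of length $c^{-1/2}$.
Define $B^2=\int_I\chi\|y_v\|^2dt$.
Using $z=r_2-\dot y_v$ and $y_v=\dot y_p-r_1$, and integrating by parts, we get
\begin{align*}
1-Kc^{-1/2}\leq\int_I\chi\|z\|^2dt&=\int_I\big(\chi\dot z^Ty_v+\dot\chi z^Ty_v+\chi z^Tr_2\big)dt\leq cB+Kc^{-1/2},\\
B^2&=\int_I\big(\chi(z-r_2)^Ty_p-\dot\chi y_v^Ty_p-\chi y_v^Tr_1\big)dt\leq\|y_p\|_2+Kc^{-5/2}.
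\end{align*}
Hence, $c^2\|y_p\|_2\geq1-Kc^{-1/2}$.
Since $\mathcal E\geq q\|y_p\|_2^2$, the asymptotic bound follows.
The bound for all $c\geq1$ follows because $\Lambda$ is nonincreasing.
\end{proof}

We now represent $e(T)$ as the endpoint of a path, using the fixed interval smoother \cite{BH}.
Given $T$ and $e(0)$, define $\psi=(\psi_p,\psi_v,\psi_a)$ and $x$ on $[0,T]$ by
\begin{align*}
\dot\psi=-(A-PC^TQC)^T\psi+C^TQCe,\qquad \psi(T)=0,\qquad x=e+P\psi.
\end{align*}
Differentiating $x$ with the help of \eqref{cre}, we get
\begin{align}\label{ham}
\dot x=Ax+V\psi,\qquad \dot\psi=-A^T\psi+C^TQCx,\qquad x(T)=e(T).
\end{align}
Consequently, for every path $y$,
\begin{align}\label{pair}
\frac{d}{dt}(\psi^Ty)=\ell(x,y),\qquad\text{and}\qquad J(s):=\int_s^T\ell(x)\,dt=-\psi(s)^Tx(s).
\end{align}
In particular, $0\leq J(0)=-\psi(0)^Te(0)-\psi(0)^TP(0)\psi(0)$, so that $\|\psi(0)\|\leq K\|e(0)\|$.
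Together with the first equation in \eqref{ham} and $\|\psi\|^2\leq K\ell(x)$, this gives
\begin{align}\label{init}
J(0)+\max_{0\leq t\leq\min(1,T)}\|x(t)\|^2\leq K\|e(0)\|^2.
\end{align}

The next lemma is the main step.
It bounds the first moment in time of the energy, and its proof never differentiates $R$.

\begin{lemma}\label{lem_moment}
Let Assumption \ref{as} hold, let $W=V_a^{-1}$, and let $0\leq s\leq T-1$.
Along every motion,
\begin{align}\label{moment}
\|e_a(T)\|^2+\int_s^T(1+t-s)\,\ell(x)\,dt\leq K\big(\|x_a(s)\|^2+J(s)\big).
\end{align}
If $y$ is a path whose component $y_a$ is a constant unit vector $u$, then
\begin{align}\label{cross}
\big|u^TW(e_a(T)-x_a(s))\big|\leq K\sqrt{J(s)}+K\int_s^T(1+t-s)\sqrt{\ell(x)\ell(y)}\,dt.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{ham} and Assumption \ref{as}, $\dot\psi_v=-\psi_p$ and $\psi_a=W\dot x_a$.
For any path $y$, substituting $y_v=\dot y_p-r_1$ gives
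\begin{align*}
\psi^Ty=\dot x_a^TWy_a+\frac{d}{dt}(\psi_v^Ty_p)+2\psi_p^Ty_p-\psi_v^Tr_1.
\end{align*}
Define $\chi(t)=\min(1,t-s)$ and $X(t)=\int_s^t\chi$, so that $t-s-1\leq X\leq t-s$.
Multiply the identity by $\chi$ and integrate by parts over $[s,T]$.
All boundary terms vanish because $\chi(s)=X(s)=0$ and $\psi(T)=0$.
Using \eqref{pair}, we obtain
\begin{align}\label{key}
\int_s^T\big(\chi\,\dot x_a^TWy_a+X\ell(x,y)\big)dt=\int_s^T\big(\dot\chi\,\psi_v^Ty_p-2\chi\,\psi_p^Ty_p+\chi\,\psi_v^Tr_1\big)dt.
\end{align}
The right side is at most $K\int_s^T\sqrt{\ell(x)\ell(y)}\,dt$ in absolute value.
Also, $\|x_a(t)-x_a(s)\|\leq K\sqrt{J(s)}$ on $[s,s+1]$.

For $y=x$, the first term on the left of \eqref{key} integrates to
\begin{align*}
\tfrac12e_a(T)^TWe_a(T)-\tfrac12\int_s^{s+1}x_a^TWx_a\,dt,
\end{align*}
which gives \eqref{moment}.
For $y_a=u$, it integrates to $u^TWe_a(T)-\int_s^{s+1}u^TWx_a\,dt$, which gives \eqref{cross}.
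\end{proof}

\begin{theorem}\label{th_all}
Let Assumption \ref{as} hold.
For any motion, define $c_j=\max\big(1,\max_{[j,j+1]}\|\Omega\|\big)$ and $\beta_j=\min(1,jc_j^{-4})$ for integers $j\geq0$.
Then, for all $T\geq0$,
\begin{align*}
\|e_p(T)\|+\|e_v(T)\|\leq\frac{K\|e(0)\|}{(1+T)^{1/8}},\qquad
\|e_a(T)\|^2\leq\frac{K\|e(0)\|^2}{1+\sum_{j\leq T-1}\beta_j}.
\end{align*}
\end{theorem}
\begin{proof}
For $T\leq1$, use \eqref{init}.
For $T\geq1$, inequality \eqref{moment} with $s=0$ gives
\begin{align}\label{moment0}
\|e_a(T)\|^2+\int_0^T(1+t)\,\ell(x)\,dt\leq K\|e(0)\|^2.
\end{align}
On $[T-1,T]$, the path $x$ therefore has $\mathcal E\leq K\|e(0)\|^2/T$ and $N\leq K\|e(0)\|$.
The first claim follows from \eqref{pv}.

For an integer $j\leq T-1$, inequalities \eqref{moment} and \eqref{Lam} and Lemma \ref{lem_local} give
\begin{align*}
\beta_j\|e_a(T)\|^2\leq K\beta_j\Big(c_j^4\int_j^{j+1}\ell(x)\,dt+J(j)\Big)\leq K\Big(j\int_j^{j+1}\ell(x)\,dt+J(j)\Big).
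\end{align*}
The sum over $j$ of the right side is at most $K\int_0^T(1+t)\ell(x)dt$.
The second claim follows from \eqref{moment0}.
\end{proof}

To show that this estimate is sharp, we need a motion which hides the bias.

\begin{lemma}\label{lem_spin}
For each envelope $c$, there exist a smooth nondecreasing function $\omega$ with $1\leq\omega\leq c$, a rotation $R(t)$ about a fixed axis with speed $\omega(t)$, a unit vector $u$, and a smooth curve $\zeta$, such that
\begin{align}\label{hide}
\|\zeta\|+\|\ddot\zeta+Ru\|\leq K\omega^{-2}.
\end{align}
If $\int_0^\infty tc^{-4}dt$ or $\int_0^\infty c^{-2}dt$ is finite, then so is the same integral with $\omega$ in place of $c$.
\end{lemma}
\begin{proof}
The function $\omega_0(t)=\inf_{s\geq0}\big(c(s)+\max(t-s,0)\big)$ is nondecreasing, $1$-Lipschitz and at least $1$ on $\R$.
For $t\geq0$,
\begin{align*}
\min\big(c(t/2),\,1+t/2\big)\leq\omega_0(t)\leq c(t).
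\end{align*}
Let $\omega$ be its convolution with a fixed smooth probability density supported in $[0,1]$.
Then $\omega_0(t-1)\leq\omega(t)\leq\omega_0(t)$ and $|\dot\omega|+|\ddot\omega|\leq K$.
This proves the claims about the integrals.

Choose orthogonal unit vectors $u$ and $w$, and let $R(0)=I_3$, $\Omega=\omega w$ and $\zeta=\omega^{-2}Ru$.
Identify the plane orthogonal to $w$ with $\mathbb C$, so that $Ru=\exp(i\theta)$ with $\dot\theta=\omega$.
Then
\begin{align*}
\ddot\zeta+Ru=\big(-3i\dot\omega\,\omega^{-2}+6\dot\omega^2\omega^{-4}-2\ddot\omega\,\omega^{-3}\big)\exp(i\theta),
\end{align*}
which proves \eqref{hide}.
\end{proof}

\begin{theorem}\label{th_test}
Let Assumption \ref{as} hold and let $c$ be an envelope.
Observer \eqref{obs} converges along every motion obeying $c$ if and only if
\begin{align}\label{test}
\int_0^\infty\frac{t\,dt}{c(t)^4}=\infty.
\end{align}
If the integral is finite, there is a smooth rotation about a fixed axis, obeying $c$, along which $e_a$ fails to tend to zero for all $e(0)$ outside a proper subspace.
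\end{theorem}
\begin{proof}
Suppose that \eqref{test} holds.
Since $c_j\leq c(j+1)$ and $c$ is nondecreasing, $\sum\beta_j=\infty$.
Hence, $e\to0$ by Theorem \ref{th_all}.
Also, $t\,c(t)^{-2}\leq\int_0^tc^{-2}$, which gives $\int_0^\infty tc^{-4}dt\leq\big(\int_0^\infty c^{-2}dt\big)^2$.
Hence, Lemma \ref{lem_gyro} applies, and the observer converges.

Suppose now that the integral is finite.
Take the motion of Lemma \ref{lem_spin} and the path $y=(\zeta,\dot\zeta,u)$, for which $\ell(y)\leq K\omega^{-4}$.
Given $\delta\in(0,1)$, fix $s$ such that
\begin{align*}
\int_s^\infty(1+t)\,\ell(y)\,dt\leq\delta^2.
\end{align*}

For $T\geq s+1$, the linear map $e(0)\mapsto x(s)$ is injective.
Indeed, if $x(s)=0$, then $J(s)=0$ by \eqref{pair}, so that $\psi(s)=0$.
The solution of \eqref{ham} then vanishes identically, and $e(0)=0$.
We can therefore choose an initial error $e(0)=\xi_T$ for which $x(s)=y(s)$.
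For this choice,
\begin{align*}
J(s)=-\psi(s)^Ty(s)=\int_s^T\ell(x,y)\,dt\leq\delta\sqrt{J(s)},
\end{align*}
so that $J(s)\leq\delta^2$.

It follows that $(x,\psi)$ is bounded in $L^2[s,s+1]$ independently of $T$.
This pair solves the linear differential equation in \eqref{ham}, whose coefficients do not depend on $T$.
Hence, $\xi_T=x(0)-P(0)\psi(0)$ is bounded independently of $T$.

By \eqref{moment}, $\int_s^T(1+t-s)\ell(x)dt\leq K$.
Inequality \eqref{cross} and the Cauchy--Schwarz inequality now give
\begin{align*}
\big|u^TW(e_a(T)-u)\big|\leq K\delta,
\end{align*}
where $K$ does not depend on $\delta$, $s$ or $T$.
For a small enough $\delta$, we get $u^TWe_a(T)\geq u^TWu/2$ for all $T\geq s+1$.
Since the $\xi_T$ are bounded, the linear maps $e(0)\mapsto e_a(T)$ do not tend to zero.
Hence, the initial errors for which $e_a\to0$ form a proper subspace.
\end{proof}

We next consider the rate of convergence.
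For a constant $c$, let $\alpha(c)$ be the supremum of all $\alpha$ with the following property.
There is a constant $D$ such that, along every motion obeying $c$, the norm of the full error at time $t$ is at most $D\exp(-\alpha t)$ times its initial norm.

\begin{theorem}\label{th_rate}
For any positive definite $Q$ and $V$, and any motion obeying an envelope $c$,
\begin{align}\label{decay}
\|e(T)\|\leq Kc(T)^2\exp\Big(-\frac1K\int_0^T\frac{dt}{c(t+1)^2}\Big)\|e(0)\|.
\end{align}
In particular, observer \eqref{obs} converges if $c(t)=o(\sqrt t)$, even without Assumption \ref{as}.
If $Q=qI_3$ and $V=\sigma I_9$, then
\begin{align}\label{rate}
\lim_{c\to\infty}c^2\alpha(c)=\min\big(k_1k_2,\ \sqrt{q\sigma}\big).
\end{align}
\end{theorem}
\begin{proof}
We use an exponential weight in the manner of Agmon \cite{Agm}.
By \eqref{init}, we may assume $T\geq1$.
Fix $\vartheta\in(0,1)$ and define
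\begin{align*}
\phi(t)=\vartheta\int_0^t\sqrt{\sigma\Lambda(c(\tau+1))}\,d\tau,\qquad y=\exp(\phi)\,x.
\end{align*}
Since $r^y=\exp(\phi)(V\psi+\dot\phi x)$, equation \eqref{pair} gives
\begin{align*}
\ell(y)=\frac{d}{dt}\big(\exp(2\phi)\,\psi^Tx\big)+\dot\phi^2y^TV^{-1}y.
\end{align*}
Hence,
\begin{align*}
\int_0^T\ell(y)\,dt\leq J(0)+\vartheta^2\int_0^T\Lambda(c(t+1))\|y\|^2dt.
\end{align*}

Divide $[0,T]$ into unit intervals, starting from $T$, and a remainder contained in $[0,1]$.
On each unit interval $I$, we have $\max_Ic\leq c(t+1)$ for $t\in I$.
By \eqref{Lam}, its contribution to the last integral is at most $\int_I\ell(y)dt$.
The remainder is bounded using \eqref{init}.
Therefore, $(1-\vartheta^2)\int_0^T\ell(y)dt\leq K\|e(0)\|^2$.
Applying \eqref{Lam} on $[T-1,T]$, we get
\begin{align*}
\|e(T)\|^2\leq\frac{K\exp(-2\phi(T))}{(1-\vartheta^2)\Lambda(c(T))}\,\|e(0)\|^2.
\end{align*}
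With $\vartheta=1/2$, this proves \eqref{decay}.
If $c(t)=o(\sqrt t)$, the integral in \eqref{decay} grows faster than any multiple of $\log T$, and Lemma \ref{lem_gyro} also applies.
For constant $c$, every rate below $\sqrt{\sigma\Lambda(c)}$ is obtained.
Lemmas \ref{lem_gyro} and \ref{lem_local} then give the lower bound in \eqref{rate}.

For the upper bound, consider the steady spin $R=\exp(ctw_\times)$ with $\|w\|=1$.
The gyro error system has solutions with $e_\Omega=f_3w$ and $R^TE_R=f_1(I_3-ww^T)+f_2w_\times$, where
\begin{align*}
\dot f_1=-k_1f_1+cf_2,\qquad \dot f_2=-cf_1-k_1f_2-f_3,\qquad \dot f_3=k_2f_2.
\end{align*}
The characteristic equation is
\begin{align}\label{char1}
\lambda\big((\lambda+k_1)^2+c^2\big)+k_2(\lambda+k_1)=0.
\end{align}
With $\lambda=\eta/c^2$, its left side tends to $\eta+k_1k_2$ locally uniformly.
Hence, it has a root $-(k_1k_2+o(1))c^{-2}$.

For the translational part, replace $e_a$ by $Re_a$.
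This orthogonal change of variables preserves $V=\sigma I_9$ and makes the pair $(A,C)$ constant and observable.
The Riccati solution then tends to the stabilising equilibrium.
The eigenvalues of the limiting error matrix are those eigenvalues of the transformed system \eqref{ham} which have negative real part \cite{KS}.

On the eigenspace of $w_\times$ for the eigenvalue $i$, that system reads
\begin{align*}
\dot x_p&=x_v+\sigma\psi_p,&\dot x_v&=-x_a+\sigma\psi_v,&\dot x_a&=icx_a+\sigma\psi_a,\\
\dot\psi_p&=qx_p,&\dot\psi_v&=-\psi_p,&\dot\psi_a&=ic\psi_a+\psi_v.
\end{align*}
Its eigenvalues are $i\nu$, where
\begin{align}\label{char2}
(\nu-c)^2\big(\nu^4+q\sigma\nu^2+q\sigma\big)+q\sigma=0.
\end{align}
With $\nu=c+\eta/c^2$, the left side tends to $\eta^2+q\sigma$ locally uniformly.
By Rouch\'e's theorem, there is an eigenvalue with real part $-(\sqrt{q\sigma}+o(1))c^{-2}$.

By Perron's theorem \cite[Chapter X]{Har}, if the matrix of a linear system has a limit, then the real part of each eigenvalue of the limit is the exponential growth rate of some solution.
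This proves the upper bound in \eqref{rate}.
\end{proof}

\subsection{Finite Sensitivity Observer}
Exact data give $b_a=a_m-R^T(\ddot p-g)$ at any speed.
A lower bound for all estimators must therefore limit their response to sensor errors.

An \emph{estimator} is any map from continuous measurement records to functions $\bar b_a(t)$.
It may be nonlinear or infinite dimensional, and it may depend on $c$.
Let $n=(n_p,n_a)$ be a continuous perturbation added to the readings $(p,a_m)$ of a motion, with the other readings unchanged.
The estimator \emph{recovers} along the motion if $\bar b_a(t)\to b_a$ for every compactly supported $n$.
It has \emph{sensitivity} at most $L$ along the motion if, for every $n$ and $t$, the resulting change in the estimate satisfies
\begin{align*}
\|\Delta\bar b_a(t)\|\leq L\sum_{0\leq j<t}\ \max_{[j,j+1]}\|n\|,
\end{align*}
where the sum is over integers.
In particular, a sensor error of height $\epsilon$ confined to one such interval never moves the estimate by more than $L\epsilon$.

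\begin{theorem}\label{th_lower}
If $c$ is an envelope with $\int_0^\infty c^{-2}dt<\infty$, then no estimator both recovers and has finite sensitivity along every motion obeying $c$.
If $c$ is constant and an estimator has sensitivity at most $L$ along every motion obeying $c$, then for each $t$ there is such a motion with $\|b_a\|=1$ and, for exact readings,
\begin{align*}
\|b_a-\bar b_a(t)\|\geq1-L\lceil t\rceil/c^2.
\end{align*}
\end{theorem}
\begin{proof}
Take $R$, $u$ and $\zeta$ from Lemma \ref{lem_spin}.
Consider two motions with this attitude and $b_\Omega=0$.
The first has $(p,b_a)=(0,0)$, and the second has $(p,b_a)=(\zeta,u)$.
Their records differ by
\begin{align*}
n=\big(\zeta,\ R^T(\ddot\zeta+Ru)\big),\qquad \|n\|\leq K\omega^{-2}.
\end{align*}
For an integer $s$, let $\chi$ equal $0$ before $s$, equal $1$ after $s+1$, and be linear in between.
Add $\chi n$ to the first record.
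The result is a compactly supported perturbation of the second record, so the estimate tends to $u$.
On the unperturbed first record, it tends to $0$.
If the sensitivity along the first motion is at most $L$, then
\begin{align*}
1\leq KL\sum_{j\geq s}\omega(j)^{-2}.
\end{align*}
The right side tends to zero as $s\to\infty$, which is a contradiction.

For constant $c$, we have $\omega=c$, $\|\zeta\|=c^{-2}$ and $\ddot\zeta+Ru=0$.
The two motions $(p,b_a)=\pm(\zeta,u)$ have the same IMU readings.
Their estimates at time $t$ differ by at most $2L\lceil t\rceil/c^2$, while their biases differ by $2$.
One of the two errors therefore satisfies the stated bound.
\end{proof}

We now construct an observer which reaches this limit.
It uses the regressor filters of Kreisselmeier \cite{Kre}, together with an inverse square root scaling of the kind used in adaptive gradient methods \cite{DHS}.
Keep equations \eqref{obs_gyro}, choose $k>0$, and let
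\begin{subequations}\label{new}
\begin{align}
\dot{\hat p}&=\hat v+2(p-\hat p),&\dot{\hat v}&=g+Ra_m+(p-\hat p),\\
\ddot M&=-2\dot M-M+R,&\dot G&=-G+M^TM,\\
\dot h&=-h+M^T(\hat p-p),&\dot{\bar b}_a&=kG^{-1/2}(h-G\bar b_a),\\
\bar p&=\hat p-M\bar b_a,&\bar v&=\hat v-(\dot M+2M)\bar b_a.
\end{align}
\end{subequations}
Here $M,G\in\R^{3\times3}$, with $M(0)=\dot M(0)=0$ and $G(0)=I_3$.
The other initial values are arbitrary.
Since $G(t)\geq\exp(-t)I_3$, the equations are smooth along every solution.

\begin{theorem}\label{th_new}
There is an absolute constant $K$ such that observer \eqref{new} has sensitivity at most $Kk$ along every motion.
If the motion obeys an envelope with $\int_0^\infty c^{-2}dt=\infty$, then the observer recovers, and all errors of \eqref{obs_gyro} and \eqref{new} tend to zero.
For constant $c$, the errors $e_p$, $e_v$ and $e_a$ decay at an exponential rate of at least $\min\big(k/(Kc^2),1/4\big)$.
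\end{theorem}
\begin{proof}
We first bound $G$ from below.
For a unit vector $u$, let $m=Mu$ and consider the path $y=(-m,\,-\dot m-2m,\,u)$.
Its residual is $(2m,m,0)$, so that $\ell(y)=6\|m\|^2$ for identity weights.
Lemma \ref{lem_local} gives $\int_{t-1}^t\|m\|^2\geq c(t)^{-4}/K$ for $t\geq1$.
Hence, for all $t\geq0$,
\begin{align}\label{G}
G(t)=\exp(-t)I_3+\int_0^t\exp(\tau-t)M^TM\,d\tau\geq\frac{I_3}{Kc(t)^4}.
\end{align}

Next, let $\rho$ solve $\dot\rho=-\rho+M^Td$ for some input $d$.
For any vector $u$, the Cauchy--Schwarz inequality and the formula for $G$ give
\begin{align*}
|u^T\rho(t)|^2\leq u^TG(t)u\,\Big(\exp(-t)\|\rho(0)\|^2+\int_0^t\exp(\tau-t)\|d\|^2d\tau\Big).
\end{align*}
Taking $u=G^{-1}\rho$, we obtain
\begin{align}\label{cs}
\|G^{-1/2}\rho(t)\|^2\leq\exp(-t)\Big(\|\rho(0)\|^2+\int_0^t\exp(\tau)\|d\|^2d\tau\Big).
\end{align}

For exact readings, choose $d=\hat p-p-Mb_a$ and $\rho=h-Gb_a$.
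Then $\ddot d+2\dot d+d=0$, $\dot\rho=-\rho+M^Td$, and
\begin{align*}
\dot e_a=-kG^{1/2}e_a-kG^{-1/2}\rho.
\end{align*}
Since $d=O((1+t)\exp(-t))$, the bracket in \eqref{cs} is bounded, say by $D^2$.
By \eqref{G}, almost everywhere,
\begin{align*}
\frac{d}{dt}\|e_a\|\leq-\frac{k}{Kc(t)^2}\|e_a\|+kD\exp(-t/2).
\end{align*}
The last term is integrable.
Hence, $e_a\to0$ when $\int_0^\infty c^{-2}dt=\infty$, with the stated rate when $c$ is constant.
The same holds for
\begin{align*}
e_p=-Me_a-d,\qquad e_v=-(\dot M+2M)e_a-\dot d-2d,
\end{align*}
because $M$ and $\dot M$ are bounded.
A compactly supported perturbation changes the equation for $d$ only on a bounded interval, so it changes only $D$.
Hence, the observer recovers.
Lemma \ref{lem_gyro} covers the remaining errors.

Finally, $M$ and $G$ do not depend on $n$, and the changes in the other variables are linear in $n$.
It suffices to consider a bounded piece of $n$ supported in $[j,j+1]$, of height $\epsilon$.
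The resulting change $d$ in the measured value of $\hat p-p$ vanishes before $j$, and afterwards
\begin{align*}
\|d(t)\|\leq K\epsilon(1+t-j)\exp(j-t).
\end{align*}
Applying \eqref{cs} to $\rho=\Delta h$ gives $\|G^{-1/2}\Delta h\|\leq K\epsilon\exp((j-t)/2)$ for $t\geq j$.
Since $G^{1/2}$ is positive definite,
\begin{align*}
\|\Delta\bar b_a(t)\|\leq k\int_j^\infty\|G^{-1/2}\Delta h\|\,d\tau\leq Kk\epsilon.
\end{align*}
Summing over $j<t$ proves the sensitivity bound.
\end{proof}

\section{Numerical example}
Consider the tuning $k_1=k_2=1$, $Q=I_3$ and $V=0.1I_9$ used in \cite{SC}.
Equation \eqref{rate} gives $\alpha(c)\sim\sqrt{0.1}\,c^{-2}$.
Table \ref{tab} lists approximate time constants of the slow modes under a steady spin.
They are computed from equations \eqref{char1} and \eqref{char2}, and are not simulation results.
The slowdown is already substantial at ordinary spin rates.

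\begin{table}[ht]
\centering
\caption{Time constants of observer \eqref{obs} under a steady spin}\label{tab}
\begin{tabular}{l|c|c|c}
Spin rate (rad/s)&5&10&20\\ \hline
Gyro bias along the axis (s)&27&102&402\\
Accelerometer bias orthogonal to the axis (s)&79&316&1265
\end{tabular}
\end{table}

Now let $c(t)=\sqrt{1+t}\,\big(1+\log(1+t)\big)^\gamma$ with $\gamma\geq0$.
For $\gamma\leq1/4$, both observers converge along all motions obeying $c$.
For $1/4<\gamma\leq1/2$, observer \eqref{obs} fails along one such motion for every tuning satisfying Assumption \ref{as}, while observer \eqref{new} converges along all of them.
For $\gamma>1/2$, no estimator recovers with finite sensitivity along all of them.

\section{Conclusion}
For process weights which do not couple the bias to the other states, the bounded angular velocity assumption of the Riccati observer in \cite{SC} can be replaced by a nondecreasing envelope exactly when $\int_0^\infty tc^{-4}dt=\infty$.
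For scalar weights and a large constant bound, a steady spin is the worst motion to leading order.
Among estimators which recover with finite sensitivity, the exact limit is $\int_0^\infty c^{-2}dt=\infty$, and one observer attains it without knowing $c$.
We have not determined the exact test for coupled process weights, or the worst case rate at a fixed finite speed.
The effect of errors in the attitude measurement also remains to be studied.

\end{document}
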